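# Minimizing rank-two models of high-order tensors: Hardness in one step from satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sidiropoulos, Karakasis, and Konar showed that finding the smallest entry of a tensor from its rank decomposition is NP-hard, even for rank two and non-negative factors. We give a short, exact proof that starts directly from 3SAT. Each clause receives a prime, and each row of each factor matrix consists of a number and its reciprocal. Every tensor entry then has the form $y+1/y$, and the smallest entry equals $2$ exactly when the formula is satisfiable. The proof needs no partition problem, exponentials, or rounding analysis. It extends in a few lines to every fixed rank higher than one.

**Index Terms:** Tensors, rank decomposition, NP-hardness, satisfiability.

## I. Introduction

A rank-two tensor of size $2\times\cdots\times2$ and order $N$ has $2^N$ entries, but it is described by only $4N$ numbers. Such descriptions are useful for storing cost functions and probability distributions in many variables, and one would like to optimize them without expanding the tensor. The main hardness result of Sidiropoulos, Karakasis, and Konar [1, Theorem 1] says that minimization is NP-hard already in this case, even when all $4N$ numbers are non-negative. The purpose of this note is to simplify its proof.

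### A. Prior work

The proof in [1] starts from the partition problem with integer weights $w_n$ and uses the factor entries $1$ and $e^{2w_n}$. The two rank-one terms have a constant product, so their sum attains its arithmetic-geometric mean bound exactly when they are equal. We keep this idea.

The exponentials, however, leave work to be done if the factors are to be written as ordinary numbers rather than symbolically. The number $e^{2w_n}$ is irrational, and its integer part has $\Theta(w_n)$ bits, whereas $w_n$ has only about $\log_2 w_n$ bits. Restricting to polynomially bounded weights does not help, since partition is then solvable in polynomial time [2]. To complete that route, one can rescale the weights, round the factors and the threshold, and prove that rounding preserves the answer.

De Campos [3, Theorem 6] had earlier carried out such an analysis for inference in Bayesian networks. His objective is proportional to $t-t^2$, where $t$ is a product of rounded exponentials, so it is a rank-two model with one negative term. Much of his proof is spent on rounding errors.

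A second route replaces $e^{2w_n}$ by an integer and invokes the hardness of *product partition*, which asks whether given integers can be split into two groups with equal products. This route is exact, but it moves the work into the theorem of Ng, Barketau, Cheng, and Kovalyov [4] that product partition is strongly NP-complete.

Our other ingredients are classical. Encoding constraints by distinct primes is the idea behind the hardness of *subset product*, credited to Yao in [2]. Using two slack items per clause comes from the textbook reduction of 3SAT to subset sum [5]. Wojtczak [6] assigns primes to both variables and clauses to prove hardness for sums of fractions.

### B. Contributions

We arrange these ingredients so that the intermediate steps disappear.

- **There is a single reduction.** Both routes above first need the hardness of a number-partitioning problem. We need only 3SAT.
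- **The tensor does the bookkeeping.** A binary index already is a truth value, so nothing has to enforce consistency between a variable and its negation. Counting *false* literals makes the target product $1$, so there is no target number to construct and there are no balancing items.
- **The arithmetic is exact.** Every factor entry is a positive integer or the reciprocal of one, and the threshold is always $2$. There is no error to estimate.

## II. Preliminaries

Factor matrices $\mathbf A_1,\dots,\mathbf A_N$, each with $R$ columns, define the tensor
$$
\mathcal T(i_1,\dots,i_N)=\sum_{r=1}^R\prod_{n=1}^N\mathbf A_n(i_n,r).
$$
They form a *rank decomposition* if no such representation of $\mathcal T$ has fewer columns. Fixing all indices except $i_k$ and $i_n$ leaves a matrix $\mathbf A_k\mathbf D\mathbf A_n^T$ with $\mathbf D$ diagonal, called a *slice*. The rank of a tensor is therefore at least the rank of any of its slices. If all factor entries are positive, then $\mathbf D$ is nonsingular.

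Inputs are rational numbers with numerators and denominators written in binary. An entry can be evaluated in polynomial time from its indices, so hardness of computing the minimum value implies hardness of locating it. In the proof of Theorem 1, rows are indexed by $0$ and $1$.

Besides unique factorization, the main proof uses two standard facts.

- **3SAT is NP-complete** [7], [2, Theorem 3.1]. An instance has $V$ Boolean variables and $M\ge1$ clauses. Each clause is a set of three literals, a literal being a variable $x$ or its negation $\bar x$. The question is whether some assignment makes at least one literal true in every clause.
- **Chebyshev's bound** [8, Theorem 9]. The $M$-th prime $p_M$ is $O(M\log M)$. Hence trial division lists $p_1,\dots,p_M$ in time polynomial in $M$.

## III. Theory

The proof rests on the observation that a clause is satisfied exactly when it has zero, one, or two false literals. Two binary indices can cancel precisely these counts.

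**Theorem 1** ([1, Theorem 1])**.** *It is NP-hard to find the minimum entry of a tensor given by a rank decomposition, even if the rank is exactly two and every factor matrix is $2\times2$ with positive rational entries.*

*Proof.* Take a 3SAT instance and give clause $m$ the prime $p_m$. For a literal $\ell$, let $w(\ell)$ be the product of the primes of the clauses containing $\ell$, the empty product being $1$. Form $N=V+2M$ factor matrices:
$$
\begin{bmatrix} w(x)&1/w(x)\\ w(\bar x)&1/w(\bar x)\end{bmatrix}
\ \text{once for each variable }x,
\qquad
\begin{bmatrix}1&1\\ 1/p_m&p_m\end{bmatrix}
\ \text{twice for each clause }m.
$$
This takes polynomial time, since each $w(\ell)$ is a product of at most $M$ of the first $M$ primes. The tensor has rank exactly two, because any slice along the two modes of a clause is nonsingular.

Read the index of each variable's mode as its truth value, so that it selects the row of the *false* literal. Let $f_m\in\{0,1,2,3\}$ be the number of false literals in clause $m$, and let $s_m\in\{0,1,2\}$ be the sum of that clause's two indices. Multiplying the selected entries in each column gives
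$$
\mathcal T(i_1,\dots,i_N)=y+\frac1y,
\qquad
y=\prod_{m=1}^M p_m^{\,f_m-s_m}.
$$
Now $y+1/y\ge2$, with equality if and only if $y=1$. By unique factorization, $y=1$ means that $s_m=f_m$ for all $m$. For a given assignment, the clause indices can achieve this if and only if every $f_m\le2$, that is, every clause is satisfied. Hence $\min\mathcal T=2$ if and only if the formula is satisfiable. $\blacksquare$

The same instances yield several further hardness statements made in [1].

**Theorem 2.** *Each of the following problems is NP-hard:*

1. *for any fixed $R\ge2$, finding the minimum entry of a tensor of rank exactly $R$ from a rank decomposition with positive factors;*
2. *for any fixed $R\ge2$, finding the maximum entry of a tensor of rank exactly $R$ from a rank decomposition with signed factors;*
3. *finding the minimum entry of a tensor train or tensor ring with inner dimensions two, or of a Tucker model whose $2\times\cdots\times2$ core is listed by its nonzero entries.*

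*Proof.* Let $\mathcal T$ and $\mathbf A_n$ be as in the proof of Theorem 1.

1) Append $R-2$ columns of ones to each $\mathbf A_n$, and add two modes with the $R\times R$ factor matrix
$$
\mathbf C=\mathbf 1\mathbf 1^T+\operatorname{diag}(0,1,\dots,1).
$$
All factor entries are positive, and the all-ones top row of $\mathbf C$ is entrywise smallest. The new minimum is therefore $\min\mathcal T+R-2$. Subtracting the top row from the others shows that $\mathbf C$ is nonsingular. Thus a slice along the two new modes has rank $R$, and so does the new tensor.

2) Negate one factor matrix in part 1.

3) With $\mathbf G_n(i)=\operatorname{diag}(\mathbf A_n(i,:))$, we have
$$
\mathcal T(i_1,\dots,i_N)
=\mathbf 1^T\mathbf G_1(i_1)\cdots\mathbf G_N(i_N)\mathbf 1
=\operatorname{tr}\bigl(\mathbf G_1(i_1)\cdots\mathbf G_N(i_N)\bigr).
$$
These are the train and ring representations. For the Tucker model, keep the matrices $\mathbf A_n$ and use the core whose only nonzero entries are two ones on the diagonal. $\blacksquare$

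**Remark 1.** 3SAT remains NP-complete when each variable occurs in at most four clauses [9]. For such formulas, every numerator and denominator in our construction is at most $p_M^4$. Theorem 1 therefore holds even if these numbers are written in unary. This strengthening can also be obtained through [4].

**Remark 2.** The statement in [1] goes on to interpret NP-hardness as worst-case complexity exponential in $N$. This has to be read conditionally, since an unconditional bound of that kind would imply $\mathrm P\ne\mathrm{NP}$, and we claim no such bound. We also avoid the Exponential Time Hypothesis, for which refutations have recently been announced (see [10]).

A precise lower bound follows from the Satisfiability Hypothesis of Stearns and Hunt [11], [10]. It asserts that, for every $0<\varepsilon<1$, satisfiability of CNF formulas of length $L$ cannot be decided in deterministic time $O(2^{L^{1-\varepsilon}})$. The standard conversion to 3SAT produces $O(L)$ variables and clauses, so our tensor has order $N=O(L)$. A minimization algorithm running in time $2^{N^{1-\varepsilon}}$ times a polynomial in its input length would thus decide satisfiability in time $O(2^{L^{1-\varepsilon/2}})$, contrary to that hypothesis.

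**Remark 3.** The tightness of the continuous relaxation in [1, Theorem 3] also has a brief proof, by the usual averaging argument. Draw the indices $i_n$ independently from probability vectors $\mathbf u_n$. The relaxed cost is then
$$
\sum_{r=1}^R\prod_{n=1}^N\mathbf u_n^T\mathbf A_n(:,r)
=\mathbb E\,\mathcal T(i_1,\dots,i_N)\ \ge\ \min\mathcal T,
$$
with equality for point masses at a minimizing index tuple. By Theorem 1, computing the minimum of the relaxation is NP-hard at rank two as well.

## IV. Conclusions

We have derived the hardness of minimizing a non-negative rank-two tensor directly from 3SAT, using one prime per clause and the inequality $y+1/y\ge2$. The proof retains the rank, sign, and mode-size restrictions of the construction in [1], and it holds for rational inputs without an intermediate number problem or any numerical approximation.
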